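\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Hn}{\mathsf{H}}
\newcommand{\In}{\mathsf{I}}
\newcommand{\An}{\mathsf{A}}
\newcommand{\fl}[1]{\lfloor #1 \rfloor}

\begin{document}

\title{The Worst-Case Pre-Log under Real-Valued Cross-Phase Modulation in a Simplified Optical Fiber Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The memoryless $K$-user cross-phase modulation network of Ghozlan and Kramer is studied with equal high powers $P$ and fixed noise. For rational coefficients, interference focusing is known to raise the sum pre-log from $K/2$ to $K$. It is shown that no method can guarantee a gain proportional to $K$ for all real coefficients, even with global channel knowledge and arbitrary block codes. Over any compact neighborhood of the positive coefficient matrix of a single fiber, the smallest sum capacity at power $P$ lies between $\frac{K+1}{2}\log P$ and $\frac{K+5}{2}\log P$, up to $O(\log\log P)$. There are fixed matrices whose sum pre-log is at most $K/2+5\sqrt K$ along a sequence of powers. For large $K$, a dense set of matrices has sum capacity at most $(K/2+o(K))\log P$ at all high powers. For $K\ge4$ equally spaced wavelengths, with coefficients proportional to the carrier frequency, the sum pre-log is exactly $5K/6$ for almost every spacing.
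\end{abstract}

\section{Introduction}
\label{sec:intro}
Wavelength-division multiplexing (WDM) gives each user of an optical fiber its own carrier, but the Kerr effect couples the carriers at high power \cite{JLT2010}. Through cross-phase modulation (XPM), the intensity of one carrier rotates the phases of the others. Users who modulate only their amplitudes, or only their phases, avoid this interference and obtain the pre-log $1/2$. Ghozlan and Kramer \cite{GK2010} showed in a memoryless model that every user can obtain the pre-log $1$. Their method, \emph{interference focusing}, restricts the intensities so that all XPM rotations are multiples of $2\pi$. With more than two users it relies on rational coefficients, and they posed the problem of adapting it to real coefficients.

We show that no adaptation works for all real coefficients. For the worst coefficients at a given power, the \emph{whole network} gains at most $5/2$ over the conventional sum pre-log $K/2$, whatever the number $K$ of users. Amplitude modulation alone is therefore optimal in the worst case, up to a constant number of degrees of freedom. The loss does not come from channel uncertainty, since all terminals know all coefficients exactly.

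\section{Fiber Channel Models}
\label{sec:fiber}
Consider $K$ fields that travel together over a fiber of length $L$. If loss, dispersion and four-wave mixing are neglected, the coupled non-linear Schr\"odinger equations give \cite[Ch.~7]{Agrawal}, \cite{GK2010}
\begin{align}
A_k(L,t)=A_k(0,t)\exp\Big(i\gamma_kL\Big(|A_k(0,t)|^2+2\sum_{\ell\ne k}|A_\ell(0,t)|^2\Big)\Big).
\label{eq:fiber}
\end{align}
The XPM coefficient from carrier $\ell$ to carrier $k$ is $h_{k\ell}=2\gamma_kL$, so the XPM matrix of a single fiber has constant rows off the diagonal. If the non-linear index and the effective area are constant over the band, then $\gamma_k$ is proportional to the $k$th carrier frequency. Other matrices arise when fields enter and leave at different locations. As in \cite{GK2010}, we allow general coefficients.

Ghozlan and Kramer later extended interference focusing to group velocity mismatch, again achieving the pre-log $1$ per user \cite{GK2011,GK2017}. Outer bounds for a perturbative WDM model with memory were derived in \cite{RLBA,Ram2026}. The outer bounds in these papers limit each rate separately. Our question requires a bound that couples the rates and is sensitive to the arithmetic of the coefficients.

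Such bounds exist for linear interference channels. Etkin and Ordentlich \cite{EO} used sumset inequalities to show that rational gains lose degrees of freedom, and Wu, Shamai and Verd\'u \cite{WSV} developed an entropy version of this method. We use inequalities from the same family, although here the rational coefficients are the favorable ones. The aligned image bounds of Davoodi and Jafar \cite{DJ} also show a collapse of degrees of freedom, but they need the transmitters to be uncertain about the channel.

\section{Interference Network Model}
\label{sec:model}
We use the model of \cite{GK2010} with equal powers. The noise variance $N$ is fixed. We scale it to $1$ and put $g_{k\ell}=Nh_{k\ell}/(2\pi)$. Each transmitter can undo its self-phase modulation without changing its amplitude, so the channel is
\begin{align}
Y_k=X_ke^{2\pi i\Theta_k}+Z_k,\qquad \Theta_k=\sum_{\ell\ne k}g_{k\ell}T_\ell,\qquad T_\ell=|X_\ell|^2
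\label{eq:channel}
\end{align}
for $k=1,\ldots,K$, where $K\ge2$. All signals are vectors of length $n$, and all operations act entrywise. The noise entries are independent, circularly-symmetric complex Gaussian with variance $1$. The messages are independent, and $\frac1n\sum_j\mathbb{E}[T_{k,j}]\le P$ for every $k$.

A \emph{matrix} is a point $G=(g_{k\ell})_{k\ne\ell}$ of $(0,\infty)^{K(K-1)}$. It has \emph{constant rows} if $g_{k\ell}$ depends on $k$ only. Let $C(G,P)$ be the sum capacity for vanishing average error probability. The codes may depend on $G$ and $P$ in any way. Logarithms are natural unless a base is shown.

\begin{definition}
The lower and upper \emph{sum pre-logs} are
\begin{align}
\underline r(G)=\liminf_{P\to\infty}\frac{C(G,P)}{\log P},\qquad
\overline r(G)=\limsup_{P\to\infty}\frac{C(G,P)}{\log P}.
\end{align}
\end{definition}

The pre-logs $r_k$ of \cite{GK2010} are defined as limits, so every scheme has $r_1+\cdots+r_K\le\underline r(G)$. Interference focusing gives $\underline r(G)=K$ for rational $G$. Our main result determines the sum capacity that can be guaranteed for real $G$.

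\begin{theorem}
\label{thm:worst}
Let $\mathcal U$ be a compact set of matrices whose interior contains a matrix with constant rows. As $P\to\infty$ we have
\begin{align}
\frac{K+1}{2}\log P-O(1)\le\inf_{G\in\mathcal U}C(G,P)\le\frac{K+5}{2}\log P+O(\log\log P)
\end{align}
where the implied constants depend on $K$ and $\mathcal U$.
\end{theorem}

The matrix that gives the upper bound differs from a rational matrix by $O(P^{-1/2})$, so it depends on $P$. The next two theorems treat fixed matrices. A set is \emph{residual} if it contains a countable intersection of dense open sets. Such a set is dense by Baire's theorem.

\begin{theorem}
\label{thm:fixed}
Every neighborhood of a matrix with constant rows contains a matrix $G$ with $\underline r(G)\le K/2+5\sqrt K$.
\end{theorem}

\begin{theorem}
\label{thm:dense}
There are absolute constants $c$ and $K_0$ such that the following hold for $K\ge K_0$ and $\epsilon_K=c(\log\log K)^2/\log K$.
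\begin{itemize}
\item[(a)] We have $\underline r(G)\le(1/2+\epsilon_K)K$ on a residual set of matrices, and also on a residual subset of the space of matrices with constant rows.
\item[(b)] We have $\overline r(G)\le(1/2+\epsilon_K)K$ on a dense set of matrices.
\end{itemize}
\end{theorem}

Finally, suppose the wavelengths in \eqref{eq:fiber} are $(\theta+k)\Delta\lambda$, $k=1,\ldots,K$, and $\gamma_k$ is proportional to frequency. For this family we find an exact value that lies strictly between the two extremes.

\begin{theorem}
\label{thm:grid}
Let $K\ge4$. For almost every $\theta>0$ and every $\rho>0$, the matrix $g_{k\ell}=\rho/(\theta+k)$ has $\underline r(G)=\overline r(G)=5K/6$.
\end{theorem}

These results concern the high-power limit of a model without dispersion. The sets in Theorem~\ref{thm:dense} may have Lebesgue measure zero, and we do not determine the sum pre-log of almost every matrix.

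\section{Entropy Bounds}
\label{sec:tools}
Let $q$ be a large integer that plays the role of $\sqrt P$. We write $\Hn=H/n$ and $\In=I/n$ for entropy and information per symbol. Implied constants may depend on $K$ and on parameters that are held fixed. They never depend on $n$, $q$ or the input distributions.

We often use the following counting rule. If $U$ determines each entry of $V$ up to $M$ choices, then $\Hn(V|U)\le\log M$. The rule covers rounding errors. It also covers multiplication by a positive integer $a$ modulo $p$, which is at most $a$-to-one. For an unbounded integer-valued scalar $D$, comparison with a geometric distribution gives
\begin{align}
H(D)\le\log(1+\mathbb{E}|D|)+2.
\label{eq:geom}
\end{align}

\subsection{Amplitude and Phase Contributions}
The \emph{phase entropy} of a real random vector $\Theta$ is
\begin{align}
\Hn_q(\Theta)=\Hn(\fl{q\Theta}\bmod q).
\end{align}
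If $\Theta'$ is independent of $\Theta$, then conditioning on $\Theta'$ gives
\begin{align}
\Hn_q(\Theta+\Theta')\ge\Hn_q(\Theta)-\log2.
\label{eq:drop}
\end{align}

A receiver resolves an intensity of order $\nu^2$ to within about $\nu$, and a code may use different orders at different times. We call a finitely-valued random vector $T$ \emph{regular} if it comes with a deterministic vector $\nu\in\{1,\ldots,q\}^n$ such that $0\le T<4\nu^2$. Its \emph{amplitude entropy} is
\begin{align}
\An(T)=\Hn(\fl{T/\nu})\le\log(4q).
\label{eq:amp}
\end{align}
We prove the following reduction in the Appendix.

\begin{lemma}
\label{lem:reduce}
We have
\begin{align}
C(G,q^2)\le K\log q+\sup\sum_{k=1}^K\big[\An(T_k)-\Hn_q(\Theta_k)\big]+O(\log\log q)
\label{eq:reduce}
\end{align}
where the supremum is over $n$ and independent regular $T_1,\ldots,T_K$, and $\Theta_k=\sum_{\ell\ne k}g_{k\ell}T_\ell$. The implied constant depends on $K$ only.
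\end{lemma}

Our task is thus to show that the interference carries almost as much entropy as the amplitudes. In all converse proofs below, the $T_\ell$ are independent and regular. We quantize them at three resolutions:
\begin{align}
x_\ell=\fl{qT_\ell},\qquad t_\ell=\fl{T_\ell},\qquad \tau_\ell=\fl{T_\ell/q}.
\end{align}
A prime marks a variable formed from an independent copy $T'_\ell$ of $T_\ell$.

The next lemma treats all power profiles $\nu$ at once.

\begin{lemma}
\label{lem:two}
We have $\Hn(t_\ell+\tau'_\ell)\ge\An(T_\ell)+\Hn(\tau_\ell)-\log6$.
\end{lemma}
\begin{IEEEproof}
We have $0\le\tau'_\ell<4\nu^2/q\le4\nu$. The sum $t_\ell+\tau'_\ell$ therefore confines each entry of $T_\ell$ to an interval of length $5\nu$, which leaves at most $6$ choices for that entry of $\fl{T_\ell/\nu}$. Now use $\Hn(t_\ell+\tau'_\ell)=\In(T_\ell;t_\ell+\tau'_\ell)+\Hn(\tau'_\ell)$.
\end{IEEEproof}

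\subsection{Sums of Independent Vectors}
For independent $U$ and $W$ with values in an abelian group, define the increment
\begin{align}
\partial(W|U)=\Hn(U+W)-\Hn(U)=\In(W;U+W)\ge0.
\end{align}
It depends only on the two distributions. For independent $U,V,W$, data processing gives the Kaimanovich--Vershik inequality \cite{KV} and its consequence
\begin{align}
\partial(W|U+V)\le\partial(W|U),\qquad \partial(V+W|U)\le\partial(V|U)+\partial(W|U).
\label{eq:kv}
\end{align}
We also need Ruzsa's triangle inequality in the form given in \cite{GMT}. If $S$ is independent of the pair $(U,V)$, where $U$ and $V$ may be dependent, then
\begin{align}
\Hn(U-V)\le\Hn(S+U)+\Hn(S+V)-\Hn(S).
\label{eq:ruzsa}
\end{align}
Indeed, submodularity gives $\Hn(S+U,S+V)+\Hn(U,V)\ge\Hn(S,U,V)+\Hn(U-V)$.

\section{The Worst Case at a Given Power}
\label{sec:worst}
We prove Theorem~\ref{thm:worst} in two steps. We first give a scheme that works for every matrix, and then a matrix for which no scheme does much better.

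\subsection{Focusing on One Receiver}
Transmitter $\ell\ge2$ uses the rings of \cite{GK2010} that are matched to receiver $1$. That is, $|X_\ell|=j/\sqrt{g_{1\ell}}$ with $j$ uniform on $\{1,\ldots,\fl{\sqrt{g_{1\ell}P}}\}$. Then $\Theta_1$ is an integer, so user $1$ achieves $\log(1+P)$.

For $\ell\ge2$ we have $\big||Y_\ell|-|X_\ell|\big|\le|Z_\ell|$. Rounding $\sqrt{g_{1\ell}}\,|Y_\ell|$ thus estimates $j$ with an error of bounded mean. By \eqref{eq:geom}, user $\ell$ achieves $I(X_\ell;Y_\ell)\ge\frac12\log P-O(1)$, uniformly on $\mathcal U$. This proves the lower bound.

\subsection{A Staircase Perturbation}
Choose rationals $\rho_k$ such that the matrix with constant rows $\rho_k$ is interior to $\mathcal U$. Let $q=\lceil\sqrt P\rceil$ and
\begin{align}
g_{k\ell}=\rho_k\cdot\begin{cases}1,&\ell<k-1\\ 1+q^{-1},&\ell=k-1\\ 1+q^{-2},&\ell>k.\end{cases}
\label{eq:stair}
\end{align}
This matrix lies in $\mathcal U$ for large $P$. In the group $(\mathbb Z/q\mathbb Z)^n$, define
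\begin{align}
u_\ell=x_\ell+\tau_\ell,\qquad v_\ell=x_\ell+t_\ell,\qquad B_\ell=\sum_{j<\ell}x_j,\qquad F_\ell=\sum_{j>\ell+1}u_j .
\end{align}
All increments in this subsection are taken in that group.

Fix $\ell<K$ and put $S=B_\ell+F_\ell$. By \eqref{eq:stair}, the vector $S+v_\ell$ equals $q\Theta_{\ell+1}/\rho_{\ell+1}$ modulo $q$, up to an error of at most $2K$ per entry. Since $\rho_{\ell+1}$ is a fixed rational, the counting rule gives
\begin{align}
\Hn(S+v_\ell)\le\Hn_q(\Theta_{\ell+1})+O(1).
\end{align}
The vector $S$ is independent of $(T_\ell,T'_\ell)$. We apply \eqref{eq:ruzsa} with $U=v_\ell+u'_\ell$ and $V=x_\ell+x'_\ell$, whose difference is $t_\ell+\tau'_\ell$. Using \eqref{eq:kv}, we obtain
\begin{align}
\Hn\big((t_\ell+\tau'_\ell)\bmod q\big)
&\le\Hn(S+v_\ell)+\partial(u'_\ell|S+v_\ell)+\partial(x_\ell+x'_\ell|S)\nonumber\\
&\le\Hn_q(\Theta_{\ell+1})+\partial(u_\ell|F_\ell)+2\,\partial(x_\ell|B_\ell)+O(1).
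\label{eq:step}
\end{align}
The quotient $\fl{(t_\ell+\tau'_\ell)/q}$ differs from $\tau_\ell$ by at most $4$ per entry. The left side of \eqref{eq:step} is therefore at least $\Hn(t_\ell+\tau'_\ell)-\Hn(\tau_\ell)-O(1)$. Lemma~\ref{lem:two} now gives
\begin{align}
\An(T_\ell)\le\Hn_q(\Theta_{\ell+1})+\partial(u_\ell|F_\ell)+2\,\partial(x_\ell|B_\ell)+O(1).
\label{eq:peruser}
\end{align}

The staircase was chosen so that the increments telescope. First, we have
\begin{align}
\sum_{\ell<K}\partial(x_\ell|B_\ell)=\Hn(B_K)\le\log q.
\end{align}
Second, \eqref{eq:kv} gives $\partial(u_\ell|F_\ell)\le\partial(u_\ell|u_{\ell+2}+u_{\ell+4}+\cdots)$. These bounds telescope over odd $\ell$ and over even $\ell$, so their total is at most $2\log q$. We sum \eqref{eq:peruser} over $\ell<K$ and use \eqref{eq:amp} for $T_K$ to get
\begin{align}
\sum_{k=1}^K\big[\An(T_k)-\Hn_q(\Theta_k)\big]\le(2+2+1)\log q+O(1).
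\end{align}
Lemma~\ref{lem:reduce} gives $C(G,P)\le C(G,q^2)\le(K+5)\log q+O(\log\log q)$. This completes the proof of Theorem~\ref{thm:worst}.

\section{Fixed Coefficients}
\label{sec:fixed}
A fixed matrix cannot have the form \eqref{eq:stair} for infinitely many $q$. We therefore switch to perturbations that rescale whole rows, and can be repeated at finer and finer scales. Such a perturbation makes each receiver observe a residue.

\begin{lemma}
\label{lem:mod}
Let $\mathcal L$ be a set of transmitters with $k\notin\mathcal L$. Suppose $a_\ell,b\le B$ and $p\le Bq$ are positive integers with
\begin{align}
\Big|g_{k\ell}-\frac{a_\ell}{b}\cdot\frac qp\Big|\le q^{-3},\qquad\ell\in\mathcal L.
\end{align}
Then $\Hn\big(\sum_{\ell\in\mathcal L}a_\ell x_\ell\bmod p\big)\le\Hn_q(\Theta_k)+\log(22KB^2)$.
\end{lemma}
\begin{IEEEproof}
Let $\Theta=\sum_{\ell\in\mathcal L}g_{k\ell}T_\ell$. Since $T_\ell<4q^2$, the entries of $bp\Theta-\sum a_\ell x_\ell$ lie in $[-4KB^2,5KB^2]$. The vector $\fl{q\Theta}\bmod q$ confines each entry of $bp\Theta$ modulo $p$ to an interval of length $B^2$. This leaves at most $11KB^2$ choices per entry for $\sum a_\ell x_\ell\bmod p$. Now apply \eqref{eq:drop}.
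\end{IEEEproof}

We combine residues by the Chinese remainder theorem. Let $m$ and $e\ge0$ be fixed, and let $p_1,\ldots,p_m$ be consecutive integers of order $q$. Their pairwise greatest common divisors are bounded, so their least common multiple is of order $q^m$. An integer vector $W$ with entries of size $O(q^{m+e})$ thus satisfies
\begin{align}
\Hn(W)\le\sum_{z=1}^m\Hn(W\bmod p_z)+e\log q+O(1).
\label{eq:crt}
\end{align}

To pass to fixed matrices, we use the standard category argument for Liouville numbers.

\begin{lemma}
\label{lem:baire}
Let $G(\rho)$ be a family of matrices indexed by an open subset of a Euclidean space. Suppose every rational point is the limit, as $q\to\infty$, of the centers of open balls on which $C(G(\rho),q^2)\le2\kappa\log q+O(\log\log q)$. The implied constant may depend on the rational point. Then $\underline r(G(\rho))\le\kappa$ for a residual set of $\rho$.
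\end{lemma}
\begin{IEEEproof}
For each integer $j\ge2$, consider the set of $\rho$ for which $C(G(\rho),q^2)\le(\kappa+1/j)\log q^2$ for some $q\ge j$. Its interior is dense by hypothesis. Intersect these interiors over $j$.
\end{IEEEproof}

\subsection{A Square-Root Bound}
We prove Theorem~\ref{thm:fixed}. Let $D=\fl{\sqrt{K/2}}$, and select two disjoint sets of $D^2$ users, called halves. At most $4D+1$ users are left over. In each half, label the transmitters by pairs $(\alpha,s)$ and the receivers by pairs $(z,s)$, where $0\le\alpha<D$ and $1\le z,s\le D$.

Fix a positive integer $w$. If receiver $k=(z,s)$ and transmitter $\ell=(\alpha,s')$ are in opposite halves and $s'\ge s$, set
\begin{align}
\mu_{k\ell}=\begin{cases}(1+z/w)^{\alpha+1},&s'=s\\(1+z/w)^{\alpha},&s'>s.\end{cases}
\label{eq:mu}
\end{align}
Set $\mu_{k\ell}=1$ on all other links, and let $G(\rho)$ have the entries $\rho_k\mu_{k\ell}$, where $\rho\in(0,\infty)^K$. All $\mu_{k\ell}$ are close to $1$ when $w$ is large. It therefore suffices to verify the hypothesis of Lemma~\ref{lem:baire} with $\kappa=K/2+5\sqrt K$.

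Fix a rational point $\rho^0$ and let $p_z=wq-w-z$. As the center, we take $\rho_k=\rho^0_k\,wq/p_z$ for $k=(z,s)$, and $\rho_k=\rho^0_k$ for the leftover users. These centers tend to $\rho^0$. The radius is chosen so that each entry of $G(\rho)$ is within $q^{-3}$ of its value at the center.

Consider the transmitters of one half and the receivers of the other. For a fixed $s$, define the integer vectors
\begin{align}
y_\alpha=q\,x_{(\alpha,s)}+\sum_{s'>s}x_{(\alpha,s')},\qquad W=\sum_{\alpha=0}^{D-1}q^\alpha y_\alpha .
\end{align}
The $y_\alpha$ are independent. We bound $\Hn(W)$ from both sides.

\subsubsection{Upper Bound}
We have $w+z\equiv wq$ modulo $p_z$. Hence $w^D(1+z/w)^\alpha\equiv w^Dq^\alpha$ for $0\le\alpha\le D$. Apply Lemma~\ref{lem:mod} to receiver $(z,s)$ with $p=p_z$ and the links in \eqref{eq:mu}. After clearing denominators, the sum $\sum a_\ell x_\ell$ is congruent to a fixed positive integer multiple of $W$. We thus have $\Hn(W\bmod p_z)\le\Hn_q(\Theta_{(z,s)})+O(1)$. The entries of $W$ are $O(q^{D+3})$, so \eqref{eq:crt} gives
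\begin{align}
\Hn(W)\le\sum_{z=1}^D\Hn_q(\Theta_{(z,s)})+3\log q+O(1).
\label{eq:Wup}
\end{align}

\subsubsection{Lower Bound}
Let $W_e=\fl{W/q^e}$. Since $W_{e+1}$ is a function of $W_e$, we have $\Hn(W)\ge\sum_\alpha\Hn(W_{\alpha+2}|W_{\alpha+3})$. In the term with index $\alpha$, condition further on all $y_{\alpha'}$ with $\alpha'\ne\alpha$. Then $W_{\alpha+e}$ equals $\fl{y_\alpha/q^e}$ up to a known shift and a carry of $0$ or $1$ per entry. It follows that
\begin{align}
\Hn(W)\ge\sum_{\alpha=0}^{D-1}\big[\Hn(\fl{y_\alpha/q^2})-\Hn(\fl{y_\alpha/q^3})\big]-O(1).
\end{align}
Write $\ell=(\alpha,s)$ and $F_\ell=\sum_{s'>s}\tau_{(\alpha,s')}$. Up to bounded errors, $\fl{y_\alpha/q^2}$ equals $t_\ell+F_\ell$ and $\fl{y_\alpha/q^3}$ equals $\tau_\ell$. By \eqref{eq:kv}, we have
\begin{align}
\Hn(t_\ell+F_\ell)\ge\Hn(t_\ell+F_\ell+\tau'_\ell)-\partial(\tau_\ell|F_\ell)\ge\Hn(t_\ell+\tau'_\ell)-\partial(\tau_\ell|F_\ell).
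\end{align}
Lemma~\ref{lem:two} therefore gives
\begin{align}
\Hn(W)\ge\sum_{\alpha=0}^{D-1}\big[\An(T_{(\alpha,s)})-\partial(\tau_{(\alpha,s)}|F_{(\alpha,s)})\big]-O(1).
\label{eq:Wlow}
\end{align}

We now sum \eqref{eq:Wup} and \eqref{eq:Wlow} over $s$. For each $\alpha$, the increments telescope to $\Hn(\sum_s\tau_{(\alpha,s)})\le\log q+O(1)$. The total amplitude entropy of one half thus exceeds the total phase entropy of the other by at most $4D\log q+O(1)$. We do the same with the halves exchanged, and use \eqref{eq:amp} for the leftover users. Lemma~\ref{lem:reduce} gives
\begin{align}
C(G(\rho),q^2)\le(K+12D+1)\log q+O(\log\log q).
\end{align}
Theorem~\ref{thm:fixed} follows because $6D+1/2\le5\sqrt K$.

\subsection{Perturbations of Arbitrary Rational Matrices}
We prove Theorem~\ref{thm:dense}. In \eqref{eq:mu}, the channel supplied the powers needed for the Chinese remainder theorem. A general matrix does not, so we generate them from independent copies of a single input. The following lemma is proved in the Appendix. It builds on known bounds for sums of dilates, due to Bukh \cite{Bukh} for sets; entropy versions appear in \cite{WSV} and \cite[Prop.~2.1]{Tao}.

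\begin{lemma}
\label{lem:dilate}
Let $m\ge3$, $1\le z\le m$ and $J=\lceil7m\log_2(2m)\log m\rceil$. Let $\xi_0,\xi_1,\ldots$ be independent copies of a random vector $\xi$ in $(\mathbb Z/p\mathbb Z)^n$, and let $\xi^{(M)}$ be a sum of $M$ such copies. Then
\begin{align}
\Hn\Big(\sum_{j=0}^{m-3}z^j\xi_j\Big)\le\Hn\big(\xi^{(2^J)}\big)+\frac{\log p}{m}+O(1)
\end{align}
where the implied constant depends on $m$ only.
\end{lemma}

Choose $m=\fl{c_0\log K/(\log\log K)^2}$, where the absolute constant $c_0>0$ is small enough that $2^J\le\sqrt K$ for large $K$. Split the first $K'=m\fl{K/m}$ users into groups of $m$ consecutive users, and let $d=m\fl{K'/(2m^3)}$. For large $K$ we have $m\ge8$, $m^2\le K$ and $2^J/d\le1/m$.

For $u=0,\ldots,m^2-1$, let $\mathcal E_u$ be the set of links $(k,\ell)$ for which the group number of $k$ minus that of $\ell$, modulo $K'/m$, lies in $(ud/m,(u+1)d/m]$. These sets are disjoint and contain no pair $(k,k)$. In each of them, each of the $K'$ receivers has $d$ links, and each of the $K'$ transmitters is linked to $d/m$ whole groups.

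\begin{lemma}
\label{lem:cert}
Let $q>2K$. Suppose that for some $u$ there are positive integers $a_{k\ell},b\le B$ with
\begin{align}
\Big|g_{k\ell}-\frac{a_{k\ell}}{b}\cdot\frac{q}{q-k}\Big|\le q^{-3},\qquad(k,\ell)\in\mathcal E_u .
\label{eq:cert}
\end{align}
Then $C(G,q^2)\le K(1+5/m)\log q+3K\log B+O(\log\log q)$, where the implied constant depends on $K$ only.
\end{lemma}
\begin{IEEEproof}
For $k\le K'$, let $V_k=\sum_\ell a_{k\ell}x_\ell\bmod(q-k)$, where the sum is over the links in $\mathcal E_u$. Let $\eta_{k\ell}=\partial(a_{k\ell}x_\ell|V_k-a_{k\ell}x_\ell)$, taken modulo $q-k$. By \eqref{eq:kv} and telescoping, we have
\begin{align}
\sum_\ell\eta_{k\ell}\le\Hn(V_k)\le\log q.
\label{eq:eta}
\end{align}
Also by \eqref{eq:kv}, a sum of $M$ copies of $a_{k\ell}x_\ell$ modulo $q-k$ has entropy at most $\Hn(V_k)+M\eta_{k\ell}$. Removing the factor $a_{k\ell}$ costs at most $\log B$. Lemma~\ref{lem:mod} thus gives
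\begin{align}
\Hn\big(x_\ell^{(M)}\bmod(q-k)\big)\le\Hn_q(\Theta_k)+M\eta_{k\ell}+3\log B+O(1).
\label{eq:copies}
\end{align}

Fix a transmitter $\ell$ and a group $\Gamma=\{k_0+1,\ldots,k_0+m\}$ linked to it. Put $Q=q-k_0$. Take independent copies $\tilde T_0,\ldots,\tilde T_{m-3}$ of $T_\ell$, and define
\begin{align}
\tilde x_j=\fl{q\tilde T_j},\qquad W=\sum_{j=0}^{m-3}Q^j\tilde x_j .
\end{align}
Given the copies with indices above $j$, the vector $W$ reveals $\tilde x_j$ up to an additive error between $0$ and $4q\nu^2/(Q-1)\le16q\nu$. This leaves at most $18$ choices per entry for $\fl{\tilde T_j/\nu}$. The chain rule gives
\begin{align}
\Hn(W)=\sum_j\In(\tilde T_j;W|\tilde T_{j+1},\ldots,\tilde T_{m-3})\ge(m-2)\An(T_\ell)-O(1).
\end{align}
On the other hand, the entries of $W$ are $O(q^m)$. For $k=k_0+z$ we have $W\equiv\sum_jz^j\tilde x_j$ modulo $q-k$. We apply \eqref{eq:crt} with $e=0$, then Lemma~\ref{lem:dilate}, and then \eqref{eq:copies} with $M=2^J$. Adding $2\An(T_\ell)\le2\log(4q)$, we obtain
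\begin{align}
m\,\An(T_\ell)\le\sum_{k\in\Gamma}\Big[\Hn_q(\Theta_k)+2^J\eta_{k\ell}+\frac3m\log q+3\log B\Big]+O(1).
\end{align}
Sum over all $\ell$ and their linked groups, divide by $d$, and use \eqref{eq:eta}. The result is
\begin{align}
\sum_{k\le K'}\big[\An(T_k)-\Hn_q(\Theta_k)\big]\le K\Big(\frac3m+\frac{2^J}{d}\Big)\log q+3K\log B+O(1).
\end{align}
The remaining users add at most $m\log(4q)\le(K/m)\log(4q)$. Lemma~\ref{lem:reduce} completes the proof.
\end{IEEEproof}

This argument bounds one projection of a vector by several others, as do the sum-difference inequalities of Katz and Tao \cite{KT,Tao}. Our setting is easier than theirs, because the many interferers let us add independent copies at little cost through \eqref{eq:copies}.

\subsubsection{Residual Sets}
Take a rational matrix and multiply row $k$ by $q/(q-k)$. The result tends to the original matrix as $q\to\infty$. On a ball around it, \eqref{eq:cert} holds with $B$ independent of $q$. Lemmas~\ref{lem:baire} and~\ref{lem:cert} give $\underline r(G)\le(1+5/m)K/2$ on a residual set. The operation preserves constant rows, so the same argument applies within that family. This proves Theorem~\ref{thm:dense}(a).

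\subsubsection{All High Powers}
We let the sets $\mathcal E_u$ take turns. Start from any matrix and a large integer $q_0$, and let $q_{j+1}=\lceil q_j^{1+1/m}\rceil$. At stage $j=0,1,\ldots$, put $u=j\bmod m^2$ and $b=\lceil q_j^{1/m}\rceil$, and make the replacement
\begin{align}
g_{k\ell}\leftarrow\frac{\lceil b\,g_{k\ell}\rceil}{b}\cdot\frac{q_j}{q_j-k},\qquad(k,\ell)\in\mathcal E_u .
\end{align}
Stage $j$ increases each of these entries by $O(q_j^{-1/m})$. The matrices therefore converge to a limit $G$, which is arbitrarily close to the starting matrix if $q_0$ is large enough.

The entries changed at stage $j$ are next changed at stage $j+m^2$. Since $(1+1/m)^{m^2}\ge2^m\ge4m$, we have $q_{j+m^2}\ge q_j^{4m}$. All later changes to these entries thus total $O(q_j^{-4})$. Hence $G$ satisfies \eqref{eq:cert} at $q=q_j$ for all large $j$, with $B=O(q_j^{1/m})$. Lemma~\ref{lem:cert} gives
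\begin{align}
C(G,q_j^2)\le K(1+8/m)\log q_j+O(\log\log q_j).
\end{align}
For $q_{j-1}^2<P\le q_j^2$ we have $C(G,P)\le C(G,q_j^2)$ and $\log q_j\le\frac12(1+1/m)\log P+O(1)$. We conclude that
\begin{align}
\overline r(G)\le\frac K2\Big(1+\frac8m\Big)\Big(1+\frac1m\Big)\le\Big(\frac12+\frac5m\Big)K
\end{align}
which proves Theorem~\ref{thm:dense}(b).

\section{Equally Spaced Wavelengths}
\label{sec:grid}
The perturbation in \eqref{eq:cert} has a physical meaning.

\begin{example}
Suppose the wavelengths in \eqref{eq:fiber} are $(q-k)\Delta\lambda$, so that $g_{k\ell}=\rho\,q/(q-k)$, and let $\rho$ be a fixed rational. For each $q$ this matrix is rational, and interference focusing gives the sum pre-log $K$ as $P\to\infty$. At the power $P=q^2$, however, Lemma~\ref{lem:cert} limits the sum capacity to $(1/2+\epsilon_K)K\log P+O(\log\log P)$ if $K\ge K_0$.
\end{example}

We now prove Theorem~\ref{thm:grid}. Let $\|\cdot\|$ be the distance to the nearest integer. For almost every $\theta$ and every $\epsilon>0$, there is a $c_\epsilon>0$ such that
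\begin{align}
\|b\theta\|\ge c_\epsilon b^{-1-\epsilon},\qquad
|j_0+j_1\theta+j_2\theta^2|\ge c_\epsilon\big(\max_s|j_s|\big)^{-2-\epsilon},\qquad
\max(\|b\theta\|,\|b\theta^2\|)\ge c_\epsilon b^{-1/2-\epsilon}
\label{eq:dio}
\end{align}
for all positive integers $b$ and all non-zero integer triples $(j_0,j_1,j_2)$. The first bound follows from the Borel--Cantelli lemma. The second is the quadratic case of Mahler's conjecture \cite{Sprindzuk}. The third follows from the second by Khintchine's transference principle \cite[Ch.~V]{Cassels}. We fix such a $\theta$ and a small $\epsilon>0$.

\subsection{Focusing on Multiple Points}
We focus on many points, a possibility raised in \cite{GK2010}. The rings are integer combinations of monomials, as in real interference alignment \cite{MOMK}. Let $q=\fl{\sqrt P}$ and $Q=\fl{q^{1/3-\epsilon}}$. Dirichlet's theorem gives a positive integer $b\le q^{5/3}$ with $\|b\theta\|\le q^{-5/3}$. The first bound in \eqref{eq:dio}, used with $\epsilon/2$, shows that $b\ge q^{5/3-\epsilon}$ for large $q$. Every user chooses a uniform phase and the intensity
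\begin{align}
T=(b/\rho)(j_0+j_1\theta+j_2\theta^2)
\end{align}
with $j_0,j_1,j_2$ independent and uniform on $\{Q,\ldots,2Q-1\}$.

These intensities are $O(q^{2-\epsilon})$, so the power constraint is met. By the second bound in \eqref{eq:dio}, they are separated by at least a constant times $q^{1+2\epsilon/3}$. For large $q$ we thus have $Q^3$ rings whose radii are at least $1$ apart. All radii exceed a constant times $q^{1-\epsilon}$. Polynomial division gives
\begin{align}
\frac{\rho T}{\theta+k}=j_2\,b\theta+b(j_1-kj_2)+\frac{b}{\theta+k}\,(j_0-kj_1+k^2j_2).
\end{align}
The first term is within $O(q^{-4/3})$ of an integer, and the second is an integer. Modulo $1$, the interference $\Theta_k$ is therefore within $1/q$ of $b\Sigma/(\theta+k)$, where $\Sigma$ is an integer of size $O(Q)$ that is independent of $X_k$.

Quantize the phase of $X_k$ to $\fl{q^{1-\epsilon}}$ equal cells. Given $(Y_k,\Sigma)$, both the ring index and the cell index can be estimated with errors of bounded mean; see \eqref{eq:angle} in the Appendix for the phase. By \eqref{eq:geom}, we have
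\begin{align}
I(X_k;Y_k)\ge I(X_k;Y_k|\Sigma)-H(\Sigma)\ge3\log Q+(1-\epsilon)\log q-\log Q-O(1).
\end{align}
The right side is $(5/3-3\epsilon)\log q-O(1)$. Letting $\epsilon\to0$ gives $\underline r(G)\ge5K/6$.

\subsection{Converse}
Consider three distinct receivers $k_1,k_2,k_3$. Suppose two intensities $T,T'\in[0,4q^2)$ give the same value of $\fl{q\rho T/(\theta+k)}\bmod q$ at all three. Let $y=\rho(T-T')/\prod_s(\theta+k_s)$. Then $y\prod_{s'\ne s}(\theta+k_{s'})$ is within $1/q$ of an integer for $s=1,2,3$.

As polynomials in $\theta$, these three products form a basis of the rational polynomials of degree at most $2$. Hence there is a fixed positive integer $w$ such that $wy$, $wy\theta$ and $wy\theta^2$ are within $O(1/q)$ of integers. The integer $b$ nearest to $w|y|$ then has $\max(\|b\theta\|,\|b\theta^2\|)=O(1/q)$. By the third bound in \eqref{eq:dio}, $|T-T'|$ is either $O(1/q)$ or at least a constant times $q^{2-4\epsilon}$.

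The three quantized phases of a regular $T_\ell$ thus leave $O(q^{4\epsilon})$ choices per entry for $\fl{T_\ell/\nu}$. Using \eqref{eq:drop} and $K\ge4$, we get
\begin{align}
\An(T_\ell)\le\Hn_q(\Theta_{\ell+1})+\Hn_q(\Theta_{\ell+2})+\Hn_q(\Theta_{\ell+3})+4\epsilon\log q+O(1)
\end{align}
with indices modulo $K$. Summing over $\ell$ and using \eqref{eq:amp} shows that the supremum in \eqref{eq:reduce} is at most $\frac13K(2+4\epsilon)\log q+O(1)$. Letting $\epsilon\to0$ gives $\overline r(G)\le5K/6$, and Theorem~\ref{thm:grid} is proved.

\section{Conclusion}
\label{sec:conclusion}
We studied the memoryless XPM network with real coefficients, equal high powers and global channel knowledge. The pre-log of the worst-case sum capacity lies between $(K+1)/2$ and $(K+5)/2$, so the doubling offered by interference focusing cannot be guaranteed for $K\ge6$. For many users, fixed matrices with a pre-log near $1/2$ per user are dense, as are the rational matrices with pre-log $1$. It remains open to find the exact constant in Theorem~\ref{thm:worst}, to decide whether the term $5\sqrt K$ in Theorem~\ref{thm:fixed} can be replaced by a constant, and to find the sum pre-log of almost every matrix for large $K$ under global channel knowledge. It would also be interesting to extend the bounds to models with dispersion.

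\appendices
\section{Reduction to Regular Intensities}
We prove Lemma~\ref{lem:reduce}. By Fano's inequality, it suffices to bound $\sum_k\In(X_k;Y_k)$ for independent, finitely-valued inputs with average power at most $q^2$. The first step uses a test density, as is common for phase noise channels \cite{Lapidoth}.

Drop the index $k$, and let $A=\fl{|X|}$ and $S=\fl{q\Theta}\bmod q$. Since $A$ is a function of $X$, and $S$ is independent of $X$, we have
\begin{align}
I(X;Y)&\le H(A)+I(X,\Theta;Y|A)-I(\Theta;Y|X)\nonumber\\
&\le H(A)-H(S)+\sum_{j=1}^n\big[h(Y_j|A_j)-\log(\pi e)+H(S_j|X_j,Y_j)\big].
\label{eq:split}
\end{align}
Given $A_j=a$, we have $\big||Y_j|-a\big|\le1+|Z_j|$. The function $\exp(-(|y|-a)^2)$ has integral $O(1+a)$ over $\mathbb C$. Normalizing it and using it as a test density gives
\begin{align}
h(Y_j|A_j=a)\le\log(1+a)+O(1).
\end{align}
Next, the estimate $\hat\Theta_j=(\arg Y_j-\arg X_j)/(2\pi)$ satisfies
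\begin{align}
\|\hat\Theta_j-\Theta_j\|\le\min\Big(\frac12,\frac{|Z_j|}{2|X_j|}\Big).
\label{eq:angle}
\end{align}
Given $A_j=a$, the right side has mean at most $1/(1+a)$. Thus $S_j-\fl{q\hat\Theta_j}$ is congruent modulo $q$ to an integer whose mean absolute value is at most $1+q/(1+a)$. By \eqref{eq:geom}, we have
\begin{align}
H(S_j|X_j,Y_j)\le\mathbb{E}\log\Big(2+\frac{q}{1+A_j}\Big)+2.
\end{align}
The $j$th bracket in \eqref{eq:split} is therefore at most $\mathbb{E}\log(2+2A_j+q)+O(1)$. Jensen's inequality and the power constraint give
\begin{align}
\In(X_k;Y_k)\le\log q+\Hn(\fl{|X_k|})-\Hn_q(\Theta_k)+O(1).
\label{eq:rate}
\end{align}

It remains to make the intensities regular. Define the profile $\Pi_k=(\sigma_k,\Omega_k)$ by
\begin{align}
\sigma_k=\fl{\log_2(1+|X_k|)},\qquad\Omega_k=\fl{T_k/q^2}.
\end{align}
Averaged over time, the means of these vectors are at most $\log_2(1+q)$ and $1$. By \eqref{eq:geom} and Jensen's inequality, $\Hn(\Pi_k)\le\log\log q+O(1)$. We may thus condition both entropies in \eqref{eq:rate} on $(\Pi_1,\ldots,\Pi_K)$ at a cost of $\log\log q+O(1)$ per user.

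Fix a value of the profiles. The vectors $T_k^*=T_k-q^2\Omega_k$ are conditionally independent. They are regular with $\nu_k=\min(2^{\sigma_k},q)$, because $T_k^*<q^2$ and $T_k^*\le T_k<4\cdot4^{\sigma_k}$. Replacing every $T_\ell$ by $T_\ell^*$ shifts $\Theta_k$ by a constant vector, which changes $\Hn_q(\Theta_k)$ by at most $\log2$.

Finally, $\fl{T_k^*/\nu_k}$ confines each entry of $T_k$ to an interval of length $\nu_k$. At entries with $\nu_k\ge2$ we have $|X_k|\ge\nu_k/2$, so $|X_k|$ is confined to an interval of length $1$. At entries with $\nu_k=1$ we have $|X_k|<1$. Hence $\Hn(\fl{|X_k|})\le\An(T_k^*)+\log2$ under the conditioning. Summing over $k$ and averaging over the profiles proves \eqref{eq:reduce}.

\section{Sums of Dilates}
We prove Lemma~\ref{lem:dilate}. Fix $s\ge0$, and let $y_0,y_1,\ldots$ be independent copies of $\xi^{(2^s)}$. Write
\begin{align}
f_s=\Hn(y_0),\qquad\Delta(z)=\partial(zy_1|y_0),\qquad\delta=\Delta(1)=f_{s+1}-f_s .
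\end{align}
Inequality \eqref{eq:ruzsa} with $(U,V,S)=(y_0,y_1,y_2)$ gives $\Delta(-1)\le2\delta$. With $(U,V,S)=(y_0+zy_1,-y_1,y_2)$, and using \eqref{eq:kv}, it gives
\begin{align}
\Delta(z+1)\le\Delta(z)+\delta+\Delta(-1)\le\Delta(z)+3\delta.
\end{align}
In particular, $\Delta(2)\le4\delta$. By \eqref{eq:kv} we also have
\begin{align}
\Hn(y_0+2zy_1)\le\Hn(y_0+2y_2+2zy_1)\le\Hn(y_0+2y_2)+\partial(2zy_1|2y_2).
\end{align}
The counting rule bounds the last increment by $\Delta(z)+\log2$, so $\Delta(2z)\le\Delta(z)+4\delta+\log2$. Following the binary expansion of $z$, we find
\begin{align}
\Delta(z)\le7\delta\log_2(2z)+\log z.
\end{align}

Adding $z^jy_j$ to $\sum_{j'<j}z^{j'}y_{j'}$ raises the entropy by at most $\partial(z^jy_j|z^{j-1}y_{j-1})\le\Delta(z)+(j-1)\log z$. Moreover, $\Hn(\sum_jz^j\xi_j)\le\Hn(\sum_jz^jy_j)$, because independent summands do not lower entropy. Let $\lambda=7m\log_2(2m)$ and
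\begin{align}
\phi=\Hn\Big(\sum_{j=0}^{m-3}z^j\xi_j\Big)-m^2\log m.
\end{align}
We have shown that $\phi\le f_s+\lambda(f_{s+1}-f_s)$ for every $s\ge0$. Equivalently, $\phi-f_{s+1}\le(1-1/\lambda)(\phi-f_s)$. Since $\phi-f_0\le\log p$ and $J\ge\lambda\log m$, iteration gives
\begin{align}
\phi-f_J\le e^{-J/\lambda}\log p\le\frac{\log p}{m}
\end{align}
which proves the lemma.

\end{document}
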